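\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{The Price of Not Retraining:\\ Sharp Bounds for Out-of-Sample Extensions to Batches and Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Psi$ be an embedding of a training set of $N$ points that preserves squared kernel distances up to a relative error $\varepsilon$. An out-of-sample extension places new points, using additional coordinates if necessary, and never moves a point that has already been placed. We determine how accurately it can preserve the distances among all the points, old and new. Suppose that the new points arrive in batches of sizes $q_1,\dots,q_r$, and put $n=\prod_i(q_i+1)$. Then the optimal worst-case error is
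\[
\frac{\varepsilon^{1/n}}{n^2(1-\varepsilon^{1/n})^2}
\]
up to absolute constant factors. Thus the exponent for a batch of $q$ points is $1/(q+1)$, and $q$ points arriving singly cost as much as $2^q-1$ points arriving together. We also show how to avoid this loss. With high probability, a Gaussian embedding with $O(\varepsilon^{-2}(\log N+q))$ coordinates extends with error $\varepsilon$ to every batch of $q$ points, even one chosen after seeing the embedding. For $q=O(\log N)$ this is the optimal Johnson--Lindenstrauss dimension, so that extension does as well as retraining. The case $q=1$ is the terminal embedding theorem of Narayanan and Nelson.
\end{abstract}

\section{Introduction}

Dimensionality reduction (DR) replaces high-dimensional data by short coordinate vectors with nearly the same geometry. In a kernel method, this geometry is given by the kernel distance $d_k$. Suppose that a DR embedding $\Psi$ has been computed on a training set $\X$, and that a test set $\Z$ arrives later. One may retrain on $X=\X\cup\Z$, but this changes the old coordinates and invalidates whatever was built on them. Or one may keep $\Psi$ and extend it to $\Z$. The second course is called an \emph{out-of-sample extension}. Its best known instance is the Nystr\"om formula \cite{Bengio,CL}.

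How much is lost by not retraining? Wang \cite{Wang} studied this question when $\Psi$ retains all the eigenfunctions of the training kernel. The Nystr\"om extension is then an orthogonal projection, and the part of $d_k$ that it misses is carried by further feature functions that vanish on $\X$. Appending them gives an extension that preserves every kernel distance. An embedding that really reduces the dimension, however, is only approximately isometric on $\X$, say with relative error $\varepsilon$. We ask what becomes of this error when test points are added, either together or as the time-stream that motivates \cite{Wang}.

Extensions with additional coordinates that vanish on $\X$ are called \emph{outer extensions} by Mahabadi, Makarychev, Makarychev and Razenshteyn \cite{MMMR}, whose paper is the closest to this one. They proved that one new point can be added with error $O(\sqrt\varepsilon)$, and that this is sharp. For an unlimited test set they gave a lower bound of order $1/\log^2(1/\varepsilon)$, matched it for maps of the line, and asked about the general case. For $q$ new points, iterating their one-point theorem gives $O(\varepsilon^{2^{-q}})$.

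A related line of work chooses $\Psi$ so that it is easy to extend. Improving on \cite{EFN,MMMR}, Narayanan and Nelson \cite{NN} showed that a random projection of $N$ training points to dimension $O(\varepsilon^{-2}\log N)$ extends to any one point with error $\varepsilon$. Such \emph{terminal embeddings} do not control the distance between two test points.

The purpose of this paper is to treat an arbitrary finite number of test points in both problems. Write
\begin{equation}\label{omega}
\Omega(n,\varepsilon)=\frac{\varepsilon^{1/n}}{n^2(1-\varepsilon^{1/n})^2}.
\end{equation}
Our first main result, Theorem~\ref{law}, says that for batches of sizes $q_1,\dots,q_r$ the optimal worst-case error has the order $\Omega(\prod_i(q_i+1),\varepsilon)$. The constants do not depend on the kernel, the dimensions, or the size of the training set. Hence the exponent $2^{-q}$ is right for points that arrive singly, while for a single batch it improves to $1/(q+1)$. Both facts have one explanation: the error is governed by the longest simple path in the graph of test pairs whose distances must be kept.

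Our second main result, Theorem~\ref{gauss}, says that a random projection to dimension $O(\varepsilon^{-2}(\log N+q))$ extends to every batch of $q$ points with error $\varepsilon$. The dependence on $q$ is additive, so the optimal dimension of \cite{NN} serves for $\log N$ test points at once. The proof rests on a deviation inequality for the nuclear norm.

The paper is arranged as follows. Section 2 gives the model and recalls some facts on electrical networks. Section 3 proves the extension theorem for a graph of test pairs. Section 4 derives the sharp estimates for batches and streams. Section 5 treats kernel PCA and random projections.

\section{Preliminary}

Let $k$ be a positive semi-definite kernel with feature mapping $\Phi$, so that
\[
d_k^2(x,y)=k(x,x)+k(y,y)-2k(x,y)=\|\Phi(x)-\Phi(y)\|^2 .
\]
An incremental Cholesky factorization assigns a feature vector in $\ell^2$ to each arriving point without changing the earlier ones. We therefore assume that $\Phi$ takes values in $\ell^2$. The training set $\X$ is finite and nonempty, and its points are denoted by $a,b$. Throughout, $0<\varepsilon\le1/2$.

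\begin{definition}
A mapping $F$ into a Hilbert space has \emph{error at most $\eta$} on a pair $x,y$ if
\[
\big|\,\|F(x)-F(y)\|^2-d_k^2(x,y)\big|\le\eta\, d_k^2(x,y).
\]
It has error at most $\eta$ on a set if this holds for all pairs in the set. An \emph{extension} of $\Psi:\X\to\R^d$ is a mapping $F:\X\cup\Z\to\R^d\oplus\ell^2$ with $F(a)=(\Psi(a),0)$ for all $a\in\X$.
\end{definition}

By Gram--Schmidt orthogonalization, each test point needs at most one additional coordinate.

\begin{definition}
A \emph{rule} for the schedule $\mathbf q=(q_1,\dots,q_r)$ knows $\mathbf q$, the training features and $\Psi$. In round $i$ it receives $q_i\ge1$ test points and assigns their images irrevocably. We write $\mathcal E(\mathbf q,\varepsilon)$ for the infimum of the numbers $\eta$ with the following property: for every kernel, every $\X$ and every $\Psi$ with error at most $\varepsilon$ on $\X$, some rule produces an extension with error at most $\eta$ on $\X\cup\Z$, whatever the test points are.
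\end{definition}

Put $\Lambda=\log(1/\varepsilon)$. Then \eqref{omega} can be written as
\begin{equation}\label{sinh}
\Omega(n,\varepsilon)=\frac1{\Lambda^2}\Big(\frac{s}{\sinh s}\Big)^2,\qquad s=\frac{\Lambda}{2n}.
\end{equation}
Hence $\Omega(n,\varepsilon)$ increases with $n$, and it is at least $\Omega(1,\varepsilon)\ge\varepsilon$.

A \emph{test graph} is a graph on the disjoint union $\X\cup\Z$ whose edges are all the training--test pairs and some of the test--test pairs. Distinct vertices may have the same feature vector. Let the graph be finite, and give its edges real or complex weights $c$. For a mapping $u$ of the vertices into a real Hilbert space, put
\[
E_c(u)=\sum_{\text{edges }\{x,y\}}c_{xy}\|u(x)-u(y)\|^2 ,
\]
and let $E_c(u,v)$ be the associated bilinear form. We also use $E_c(u,v)$ for vector-valued $u$ and scalar $v$, in which case it is a vector. Let $M_c$ be the $\Z\times\Z$ block of the matrix of $E_c$. When $M_c$ is invertible, define for distinct $a,b\in\X$
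\[
C_c(a,b)=\sum_{z,z'\in\Z}c_{az}(M_c^{-1})_{zz'}c_{z'b},\qquad
Q_c(u)=\sum_{\{a,b\}\subset\X}C_c(a,b)\|u(a)-u(b)\|^2 .
\]
The following facts are classical; see \cite{DB,MOVW}. We write $M[S]$ for a principal submatrix.

\begin{proposition}\label{network}
Assume that $M_c$ is invertible.
\begin{enumerate}
\item We have
\begin{equation}\label{paths}
C_c(a,b)=\sum c_{az_1}c_{z_1z_2}\cdots c_{z_pb}\,\det\big(M_c^{-1}[\{z_1,\dots,z_p\}]\big),
\end{equation}
where the sum runs over all simple paths $(z_1,\dots,z_p)$ in $\Z$, $p\ge1$.
\item If $c$ is real and $M_c$ is positive definite, then $Q_c(u)$ is the minimum of $E_c$ over the mappings that agree with $u$ on $\X$. The minimizer takes the value $\sum_b\mu_z(b)u(b)$ at $z$, where $\mu_z(b)=\sum_{z'}(M_c^{-1})_{zz'}c_{z'b}$.
\item If moreover $c\ge0$, then $C_c\ge0$ and each $\mu_z$ is a probability measure on $\X$.
\end{enumerate}
\end{proposition}

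\begin{proof}
Expand a cofactor of $M_c$ over permutations and group the terms by the path that joins $z$ to $z'$. This gives
\[
(M_c^{-1})_{zz'}=\sum_{z=z_1,\dots,z_p=z'}c_{z_1z_2}\cdots c_{z_{p-1}z_p}\frac{\det M_c[\Z\setminus\{z_1,\dots,z_p\}]}{\det M_c}.
\]
Jacobi's identity for complementary minors yields \eqref{paths}. The matrix of $E_c$ annihilates constants, and so does its Schur complement on $\X$, whose off-diagonal entries are $-C_c(a,b)$. Thus $Q_c$ is the form of this Schur complement. Completing the square gives Item 2, and constant $u$ shows that $\sum_b\mu_z(b)=1$. In Item 3, all the terms of both path expansions are nonnegative.
\end{proof}

If $\Psi$ has error at most $\varepsilon$ on $\X$, then for all weights with $M_c$ invertible,
\begin{equation}\label{basic}
|Q_c(\Psi)-Q_c(\Phi)|\le\varepsilon\sum_{\{a,b\}\subset\X}|C_c(a,b)|\,d_k^2(a,b).
\end{equation}
In the situation of Item 3, the right side equals $\varepsilon Q_c(\Phi)$, which is at most $\varepsilon E_c(\Phi)$.

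\section{Out-of-Sample Extension for an Arbitrary Embedding}

In this section we fix a finite test graph and an embedding $\Psi$ with error at most $\varepsilon$ on $\X$. We first pass to the dual problem. Duality of this kind is standard for Lipschitz extensions \cite{Ball} and Euclidean embeddings \cite{LLR}.

\begin{lemma}\label{dual}
Let $\eta>0$. Suppose that
\begin{equation}\label{goal}
Q_\sigma(\Psi)\le E_\sigma(\Phi)+\eta E_{|\sigma|}(\Phi)
\end{equation}
for all real weights $\sigma$ with $M_\sigma$ positive definite. Then $\Psi$ has an extension with error at most $\eta$ on every edge.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of vectors of squared edge lengths of all extensions. It is convex. Indeed, a convex combination of the squared lengths of $(u_0,v_0)$ and $(u_1,v_1)$ is realized by
\[
\big((1-t)u_0+tu_1,\ \sqrt{t(1-t)}\,(u_0-u_1),\ \sqrt{1-t}\,v_0,\ \sqrt t\,v_1\big),
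\]
whose last three components vanish on $\X$. It is closed, because $|\Z|$ additional coordinates suffice and every test vertex is adjacent to $\X$.

If the conclusion fails, $\mathcal D$ is strictly separated from the compact box of admissible squared lengths. So some $\sigma$ satisfies
\[
\inf_F E_\sigma(F)>E_\sigma(\Phi)+\eta E_{|\sigma|}(\Phi).
\]
The matrix $M_\sigma$ is positive semi-definite, since otherwise one additional coordinate would make the infimum $-\infty$. Add a small $t>0$ to the weight of every training--test edge. The left side does not decrease, the right side changes continuously, and $M_\sigma$ becomes positive definite. By Proposition~\ref{network}, this contradicts \eqref{goal}.
\end{proof}

Fix $\sigma$ as in the lemma, and abbreviate
\[
J=E_\sigma,\qquad E=E_{|\sigma|},\qquad Q_\lambda=Q_{\sigma-\lambda|\sigma|}\quad(\lambda\in\mathbb C).
\]
Choose a basis $\{\varphi_j\}$ of the scalar functions vanishing on $\X$ such that $E(\varphi_i,\varphi_j)=\delta_{ij}$ and $J(\varphi_i,\varphi_j)=\lambda_j\delta_{ij}$. Then $0<\lambda_j\le1$. For a mapping $u$, let $u^\circ$ minimize $E$ among the mappings that agree with $u$ on $\X$, and put $u_j=J(u^\circ,\varphi_j)$. Since $E(u^\circ,\varphi_j)=0$, minimizing $J-\lambda E$ over $u^\circ+\sum_jw_j\varphi_j$ gives
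\begin{equation}\label{spectral}
Q_\lambda(u)=J(u^\circ)-\lambda E(u^\circ)-\sum_j\frac{\|u_j\|^2}{\lambda_j-\lambda}
\end{equation}
for $\lambda\le0$. Both sides are rational in $\lambda$, so \eqref{spectral} holds for all $\lambda\notin[0,1]$. By \eqref{basic} with $c=|\sigma|$,
\begin{equation}\label{harm}
|E(\Psi^\circ)-E(\Phi^\circ)|\le\varepsilon E(\Phi^\circ)\le\varepsilon E(\Phi).
\end{equation}

We must estimate $Q_0(\Psi)$, although the poles $\lambda_j$ may be arbitrarily close to $0$. The next lemma shows that it is enough to control
\[
h(\lambda)=Q_\lambda(\Psi)-Q_\lambda(\Phi)
\]
away from the poles. For $0<y\le1$, let $\Gamma_y$ be the positively oriented curve $\dist(\lambda,[0,1])=y$, and let $B_y$ be the maximum of $|h|$ on $\Gamma_y\cup\{-2y\}$.

\begin{lemma}\label{contour}
For $0<y\le1$ and $\rho\ge1$,
\[
Q_0(\Psi)\le J(\Phi)+\Big(\frac{3y}{\rho^2}+2y\varepsilon\Big)E(\Phi)+3e^{2\rho}B_y .
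\]
\end{lemma}

\begin{proof}
Put $\tau=\rho/\sqrt y$ and $g=3/\tau^2=3y/\rho^2$, and consider the entire function
\[
S(\lambda)=\frac1\lambda\Big(1-\frac{\sin^2(\tau\sqrt\lambda)}{\tau^2\lambda}\Big).
\]
For real $t$ we have $t^{-2}\sin^2t\le(1+t^2/3)^{-1}$. This follows from $\sin^2t\le1$ if $t^2\ge3/2$. Otherwise the product formula for the sine gives $0\le t^{-1}\sin t\le e^{-t^2/6}$, which suffices. Consequently
\begin{equation}\label{sandwich}
\frac1{\lambda+g}\le S(\lambda)\le\frac1\lambda,\qquad\lambda>0.
\end{equation}
Define $P(u)=J(u^\circ)-\sum_jS(\lambda_j)\|u_j\|^2$. By \eqref{spectral}, \eqref{sandwich} and Proposition~\ref{network},
\begin{equation}\label{two}
Q_0(\Psi)\le P(\Psi),\qquad P(\Phi)\le Q_{-g}(\Phi)\le J(\Phi)+gE(\Phi).
\end{equation}

It remains to compare $P(\Psi)$ with $P(\Phi)$. The function
\[
\tilde S(\lambda)=S(\lambda)-\frac1{\lambda+2y}=\frac{2y}{\lambda(\lambda+2y)}-\frac{\sin^2(\tau\sqrt\lambda)}{\tau^2\lambda^2}
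\]
is holomorphic on and inside $\Gamma_y$. By \eqref{spectral} and the residue theorem,
\[
P(u)=Q_{-2y}(u)-2yE(u^\circ)-\frac1{2\pi i}\oint_{\Gamma_y}\tilde S(\lambda)Q_\lambda(u)\,d\lambda .
\]
On $\Gamma_y$ we have $|\lambda+2y|\ge|\lambda|\ge y$ and $(\operatorname{Im}\sqrt\lambda)^2=(|\lambda|-\operatorname{Re}\lambda)/2\le y$. Hence
\[
|\tilde S(\lambda)|\le y(2+e^{2\rho})|\lambda|^{-2}.
\]
Each of the two semicircles of $\Gamma_y$ contributes at most $\pi/y$ to $\oint|\lambda|^{-2}|d\lambda|$, and so do the two segments together. With \eqref{harm}, we obtain
\[
|P(\Psi)-P(\Phi)|\le B_y+2y\varepsilon E(\Phi)+\tfrac32(2+e^{2\rho})B_y\le2y\varepsilon E(\Phi)+3e^{2\rho}B_y .
\]
Together with \eqref{two}, this proves the lemma.
\end{proof}

The structure of the graph enters only through the first part of the following lemma.

\begin{lemma}\label{hbound}
\begin{enumerate}
\item If every simple path in $\Z$ has at most $n-1$ vertices, then
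\[
B_y\le 3^ny^{1-n}\varepsilon E(\Phi),\qquad 0<y\le1.
\]
\item There is an absolute constant $\alpha\in(0,1]$ such that $B_1\le21\varepsilon^\alpha E(\Phi)$ for every test graph.
\end{enumerate}
\end{lemma}

\begin{proof}
For Item 1, let $\lambda\in\Gamma_y\cup\{-2y\}$ and $c=\sigma-\lambda|\sigma|$. We compare the expansions \eqref{paths} for $c$ and $|\sigma|$ term by term. Since $|\lambda|\le2$, we have $|c|\le3|\sigma|$ on every edge. Moreover,
\[
M_c^{-1}=M_{|\sigma|}^{-1/2}(A-\lambda I)^{-1}M_{|\sigma|}^{-1/2},
\]
where $A$ is real symmetric with eigenvalues $\lambda_j$. Thus $\|(A-\lambda I)^{-1}\|\le1/y$.

For a set $\gamma$ of $p$ test vertices, let $W$ consist of the corresponding columns of $M_{|\sigma|}^{-1/2}$. Write $W=O(W^TW)^{1/2}$ with $O^TO=I$. Then
\[
\big|\det M_c^{-1}[\gamma]\big|=\big|\det\big(O^T(A-\lambda I)^{-1}O\big)\big|\det(W^TW)\le y^{-p}\det M_{|\sigma|}^{-1}[\gamma].
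\]
A term of \eqref{paths} has $p+1$ edge factors, and $p\le n-1$. All the terms for $|\sigma|$ are nonnegative. Therefore
\[
|C_c(a,b)|\le3^ny^{1-n}C_{|\sigma|}(a,b).
\]
Now \eqref{basic} and $Q_{|\sigma|}(\Phi)\le E(\Phi)$ give Item 1.

For Item 2, let $v=\sum_ju_j\varphi_j$. By the Cauchy--Schwarz inequality,
\[
E(v)=\sum_j\|u_j\|^2=J(u^\circ,v)\le E(u^\circ)^{1/2}E(v)^{1/2},
\]
so that $\sum_j\|u_j\|^2\le E(u^\circ)$. Consider the domain
\[
U=\{\lambda:\ |\lambda|<4,\ \dist(\lambda,[0,1])>1/2\}.
\]
On $U$, formula \eqref{spectral} gives $|Q_\lambda(u)|\le7E(u^\circ)$, and hence $|h|\le21E(\Phi)$ by \eqref{harm}. For $\lambda\in[-3,-2]$ the weights $\sigma-\lambda|\sigma|$ lie between $0$ and $4|\sigma|$, so \eqref{basic} gives $|h(\lambda)|\le4\varepsilon E(\Phi)$.

By the two-constants theorem \cite[Section 4.3]{Ransford}, $|h(\lambda)|\le21\varepsilon^{\omega(\lambda)}E(\Phi)$, where $\omega$ is the harmonic measure of the segment $[-3,-2]$ in the connected domain $U\setminus[-3,-2]$. Take for $\alpha$ the minimum of $\omega$ on $\Gamma_1$.
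\end{proof}

\begin{theorem}\label{graph}
There is an absolute constant $C_0\ge1$ with the following property. Let $n\ge2$, and consider a test graph, finite or infinite, in which every simple path in $\Z$ has at most $n-1$ vertices. Then every $\Psi$ with error at most $\varepsilon$ on $\X$ has an extension, with its additional coordinates in some Hilbert space, whose error is at most $C_0\Omega(n,\varepsilon)$ on every edge.
\end{theorem}

\begin{proof}
Assume first that the graph is finite. We verify \eqref{goal}.

If $100\varepsilon^{1/n}\le1$, take $y=100\varepsilon^{1/n}$ and $\rho=n$. Note that $\varepsilon\le100^{-n}\le n^{-2}$ and $3e^2/100<1/4$. Lemma~\ref{contour} and Item 1 of Lemma~\ref{hbound} give \eqref{goal} with
\[
\eta=\frac{3y}{n^2}+2y\varepsilon+3y\Big(\frac{3e^2}{100}\Big)^n\le\frac{8y}{n^2}\le800\,\Omega(n,\varepsilon).
\]

Otherwise $\Lambda/(2n)<\log10$, and \eqref{sinh} gives $\Omega(n,\varepsilon)\ge1/(5\Lambda^2)$. Take $y=1$ and $\rho=\max(1,\alpha\Lambda/4)$. Lemma~\ref{contour} and Item 2 of Lemma~\ref{hbound} give \eqref{goal} with
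\[
\eta=\frac{48}{\alpha^2\Lambda^2}+2\varepsilon+63e^2\varepsilon^{\alpha/2}=O(\Lambda^{-2}).
\]
In both cases Lemma~\ref{dual} applies.

For an infinite graph, describe an extension $(u,v)$ by the vectors $u(z)\in\R^d$ and the numbers $\langle v(z),v(z')\rangle$. The edges to $\X$ confine each of these variables to a compact set. The edge inequalities, and the positive semi-definiteness of the finite Gram matrices, are closed conditions. Any finitely many of them can be satisfied. By Tychonoff's theorem, all of them can be satisfied.
\end{proof}

\section{Estimates of Extension Errors for Batches and Streams}

A rule has to prepare for all possible futures at once. On the other hand, it never has to preserve a distance between points of two incompatible futures. We encode this in a test graph.

\subsection{Upper estimate}

\begin{lemma}\label{upper}
Let $n=\prod_{i=1}^r(q_i+1)$. Then $\mathcal E(\mathbf q,\varepsilon)\le C_0\Omega(n,\varepsilon)$.
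\end{lemma}

\begin{proof}
A \emph{history} is a sequence $(Z_1,\dots,Z_i)$, $1\le i\le r$, where $Z_j$ is a list of $q_j$ vectors of $\ell^2$. For each history, create $q_i$ test vertices carrying the feature vectors in $Z_i$. Join two test vertices if their histories are equal or one is an initial segment of the other.

We claim that a simple path of test vertices has at most $n-1$ vertices. This is clear for $r=1$. In general, all the histories along the path have the same first batch. Deleting the $q_1$ vertices of that batch leaves at most $q_1+1$ subpaths. Each lies in a copy of the graph for $(q_2,\dots,q_r)$. By induction, the number of vertices is at most
\[
q_1+(q_1+1)\Big(\frac n{q_1+1}-1\Big)=n-1 .
\]

Let $F$ be the extension given by Theorem~\ref{graph}. In each round, the rule outputs the values of $F$ at the vertices of the current history. It expresses their additional components in the orthonormal system obtained by Gram--Schmidt in the order of arrival. The test points of one stream are pairwise adjacent, and they are adjacent to $\X$. On training pairs the error is at most $\varepsilon\le\Omega(n,\varepsilon)$.
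\end{proof}

\subsection{Lower estimate}

We use the three-point training set of \cite{MMMR}.

\begin{lemma}\label{lower}
Let $n=\prod_{i=1}^r(q_i+1)$. Then $\mathcal E(\mathbf q,\varepsilon)\ge\Omega(n,\varepsilon)/13$. The same lower bound holds for the expected error of a randomized rule on a stream that is fixed in advance.
\end{lemma}

\begin{proof}
Take the linear kernel on $\R$, and let $\delta=\varepsilon/5$ and $\X=\{0,\delta,1\}$. Put $\Psi(0)=0$, $\Psi(\delta)=-\delta$ and $\Psi(1)=1$. The error of $\Psi$ is $4\delta/(1-\delta)^2<\varepsilon$. Let $\kappa=\delta^{1/n}$ and $t_j=\kappa^j$ for $0\le j\le n$.

Consider the following finite family of streams. Start with the index interval $[0,n]$. In round $i$, divide the current interval into $q_i+1$ equal parts, present the points $t_j$ at the $q_i$ division indices, and continue with any one of the parts. Each index $0<j<n$ is a division index of exactly one interval, and that interval determines the history so far. Hence a rule assigns a well-defined vector $F(t_j)$ to every $j$. Each pair $t_j,t_{j+1}$ belongs to $\X\cup\Z$ for some stream in the family.

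Suppose that the error is at most $\eta$ on all these streams, and put $w_j=F(t_j)/t_j$. Then $w_0=-w_n$ is a unit vector, and
\begin{equation}\label{w}
\|w_j\|^2\ge1-\eta,\qquad\|w_j-\kappa w_{j+1}\|^2\le(1+\eta)(1-\kappa)^2 .
\end{equation}
Sum the identity
\[
\|w_j-\kappa w_{j+1}\|^2=\kappa\|w_j-w_{j+1}\|^2+(1-\kappa)\big(\|w_j\|^2-\kappa\|w_{j+1}\|^2\big)
\]
over $0\le j<n$. Since $\|w_0\|=\|w_n\|$ and $\sum_j\|w_j-w_{j+1}\|^2\ge4/n$, we get
\begin{equation}\label{hardy}
\sum_{j<n}\|w_j-\kappa w_{j+1}\|^2\ge\frac{4\kappa}n+(1-\kappa)^2\sum_{j<n}\|w_j\|^2 .
\end{equation}
By \eqref{w}, this yields $\eta\ge2\Omega(n,\delta)$. For a randomized rule, \eqref{hardy} holds for every random seed and \eqref{w} holds in expectation, so the conclusion is the same.

Finally, $\delta^{1/n}\ge\varepsilon^{1/n}/\sqrt5$ because $n\ge2$. The concavity of $1-e^{-t}$ gives
\[
1-\delta^{1/n}\le(1+\log_25)(1-\varepsilon^{1/n}).
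\]
Hence $2\Omega(n,\delta)>\Omega(n,\varepsilon)/13$.
\end{proof}

The two lemmas give our first main result.

\begin{theorem}\label{law}
For every schedule $\mathbf q=(q_1,\dots,q_r)$ and every $0<\varepsilon\le1/2$,
\[
\frac1{13}\,\Omega(n,\varepsilon)\le\mathcal E(\mathbf q,\varepsilon)\le C_0\,\Omega(n,\varepsilon),\qquad n=\prod_{i=1}^r(q_i+1).
\]
\end{theorem}

\begin{corollary}
Up to absolute constant factors, the optimal worst-case error is
\begin{enumerate}
\item $q^{-2}\varepsilon^{1/(q+1)}$ for one batch of $q$ points, if $q+1\le\log(1/\varepsilon)$;
\item $4^{-q}\varepsilon^{2^{-q}}$ for $q$ points arriving singly, if $2^q\le\log(1/\varepsilon)$;
\item $1/\log^2(1/\varepsilon)$ in both models for all larger $q$.
\end{enumerate}
\end{corollary}

Placing $t_1,\dots,t_{n-1}$ along a longest path shows in the same way that Theorem~\ref{graph} is sharp for every graph of test pairs.

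For one batch, an optimal extension can be found by semidefinite programming \cite{MMMR}. For several rounds, the rule of Lemma~\ref{upper} comes from compactness, and we do not claim that it is efficient.

\section{Out-of-Sample Extension for Kernel PCA and Random Projections}

Theorem~\ref{law} assumes nothing about $\Psi$ except its error. We now show that two standard DR methods behave much better. In this section we identify each point with its feature vector in $\ell^2$.

\subsection{Kernel PCA}

Let $P$ be the orthogonal projection onto the first $d$ principal directions of $\X$. The truncated kernel PCA embedding is $\Psi=P|_\X$, and its Nystr\"om extension is $x\mapsto Px$. This extension may send distinct test points to the same image. A correction by Kirszbraun's theorem, in the manner of \cite[Theorem 1.2]{MMMR}, repairs it.

\begin{proposition}
If $\Psi=P|_\X$ has error at most $\varepsilon$ on $\X$, then it has an extension with error at most $3\sqrt\varepsilon$ on the whole feature space, whose first $d$ coordinates are the Nystr\"om extension. The order $\sqrt\varepsilon$ is sharp already for one test point.
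\end{proposition}

\begin{proof}
The mapping $Pa\mapsto(I-P)a$, $a\in\X$, is Lipschitz with constant $\beta=\sqrt{\varepsilon/(1-\varepsilon)}$. Kirszbraun's theorem \cite{Kirszbraun} extends it to a $\beta$-Lipschitz mapping $f$ from the range of $P$ to its orthogonal complement. Put
\[
F(x)=\big(Px,\ (I-P)x-f(Px)\big).
\]
Expanding the square shows that the error of $F$ is at most $\beta+\beta^2\le3\sqrt\varepsilon$.

For sharpness, take $\X=\{(\pm1,0),(0,\sqrt\varepsilon)\}$, $d=1$ and $z=(0,-1)$. The training images are $\pm1$ and $0$. For an extension with error $\eta$, the parallelogram law gives
\[
4(1+\eta)\ge2+2(1-\eta)(1+\sqrt\varepsilon)^2.
\]
Hence $\eta\ge\sqrt\varepsilon/3$.
\end{proof}

\subsection{Random projections}

Let $N=|\X|\ge2$, and identify the span of $\X$ with $\R^m$. Let $G$ be a $d\times m$ matrix of independent standard Gaussian variables, and put $\Pi=G/\sqrt d$. We call $\Psi=\Pi|_\X$ the \emph{Gaussian embedding}.

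For one test point, Narayanan and Nelson \cite{NN} combine the minimax argument of \cite{MMMR} with a bound on the distortion of Euclidean norms over a convex hull. For several test points we need a bound for the nuclear norm $\|\cdot\|_*$ of matrices. It is essential that its increments are controlled by the Frobenius norm $\|\cdot\|_F$, with no factor depending on the number of columns. For one column, an estimate of this kind is due to Schechtman \cite{Schechtman}.

\begin{lemma}\label{incr}
Let $d\ge p$. For $M\in\R^{m\times p}$, put $\xi_M=\|GM\|_*-\EE\|GM\|_*$. Then for all $M,M'$ and all real $t$,
\[
\EE\exp\big(t(\xi_{M'}-\xi_M)\big)\le\exp\big(t^2\|M'-M\|_F^2/2\big).
\]
\end{lemma}

\begin{proof}
By adding zero rows to $M$ and $M'$, we may assume that $m\ge p$. Suppose first that $M$ has rank $p$. Write $M=VA$, where $V^TV=I$ and $A$ is positive definite. Almost surely $GM$ has rank $p$. Let $GM=UR$ be its polar decomposition. The gradient of $M\mapsto\|GM\|_*$ is
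\[
Y_M=G^TU=VA^{-1}R+(I-VV^T)G^TU .
\]
The matrices $U$ and $R$ depend only on $GV$. Given $GV$, the last term is a standard Gaussian in the space of matrices whose columns are orthogonal to those of $V$. In particular, it is independent of $R$.

The matrix $R^2$ has the Wishart distribution with $d$ degrees of freedom and scale matrix $A^2$. The mapping $R\mapsto R^2$ has Jacobian $\prod_{i\le j}(r_i+r_j)$, where the $r_i$ are the eigenvalues of $R$. Hence the density of $R$ on the positive definite cone is proportional to
\[
(\det R)^{d-p}\prod_{i<j}(r_i+r_j)\,\exp\big(-\|A^{-1}R\|_F^2/2\big).
\]
The product over $i<j$ is the determinant of the positive definite operator $K\mapsto RK+KR$ on skew-symmetric matrices. This operator depends linearly on $R$, and $\log\det$ is concave. So the factors in front of the exponential are log-concave in $R$.

It follows that, on a linear subspace of $\R^{m\times p}$, the density of $Y_M$ is a log-concave multiple of the standard Gaussian density. The Brascamp--Lieb inequality \cite{BL} says that such a distribution has covariance at most $I$. Its exponential tilts are of the same form. Thus the second derivative of $t\mapsto\log\EE e^{t\langle Y_M,B\rangle}$ is at most $\|B\|_F^2$, and
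\begin{equation}\label{mgf}
\EE\exp\big(t\langle Y_M-\EE Y_M,B\rangle\big)\le\exp\big(t^2\|B\|_F^2/2\big).
\end{equation}

Now put $M_s=M+s(M'-M)$. This matrix has rank $p$ for all but finitely many $s$, and $s\mapsto\|GM_s\|_*$ is Lipschitz. By Fubini's theorem, almost surely
\[
\xi_{M'}-\xi_M=\int_0^1\langle Y_{M_s}-\EE Y_{M_s},M'-M\rangle\,ds .
\]
Jensen's inequality and \eqref{mgf} give the claim. The case of a general $M$ follows by approximation and Fatou's lemma.
\end{proof}

Let $T$ be the set of unit vectors $(a-b)/\|a-b\|$ with $a,b\in\X$, $a\ne b$. We regard $\R^d$ as the first summand of any orthogonal sum in which it occurs.

\begin{lemma}\label{subspace}
There is an absolute constant $C_1$ with the following property. Let $0<\delta<1$, $p\ge1$ and $d\ge C_1\delta^{-2}(\log N+p)$. With probability at least $1-1/N$,
\begin{equation}\label{jl}
|\langle\Pi\tau,\Pi\tau'\rangle-\langle\tau,\tau'\rangle|\le\delta,\qquad\tau,\tau'\in T,
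\end{equation}
and every $p$-dimensional subspace $W\subset\ell^2$ admits a linear isometry $L:W\to\R^d\oplus W$ with
\begin{equation}\label{L}
|\langle Lw,\Pi\tau\rangle-\langle w,\tau\rangle|\le\delta\|w\|,\qquad w\in W,\ \tau\in T.
\end{equation}
\end{lemma}

\begin{proof}
The usual Johnson--Lindenstrauss estimate \cite{JL}, applied to the vectors $\tau\pm\tau'$, gives \eqref{jl} with probability at least $1-1/(2N)$. Put
\[
\mathcal K=\conv\{\tau v^T:\ \tau\in T,\ v\in\R^p,\ \|v\|\le1\}\subset\R^{m\times p}.
\]
Talagrand's comparison theorem \cite[Section 8.6]{Vershynin} says that the expected supremum of a centered process with increments as in Lemma~\ref{incr} is at most an absolute constant times the Gaussian width of its index set. Hence, for a standard Gaussian $m\times p$ matrix $G'$,
\[
\EE\sup_{M\in\mathcal K}(-\xi_M)\le C\,\EE\max_{\tau\in T}\|G'^T\tau\|\le C\big(\sqrt p+2\sqrt{\log N}\big).
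\]
The least singular value of a standard Gaussian $d\times p$ matrix has mean at least $\sqrt d-\sqrt p$ \cite[Section 7.3]{Vershynin}. Thus $\EE\|GM\|_*\ge(\sqrt d-\sqrt p)\|M\|_*$. Since $\|M\|_*\le1$ on $\mathcal K$, the quantity
\[
\sup_{M\in\mathcal K}\big(\sqrt d\,\|M\|_*-\|GM\|_*\big)
\]
has mean $O(\sqrt{p+\log N})$ and is a $1$-Lipschitz function of $G$. By Gaussian concentration, with probability at least $1-1/(2N)$,
\begin{equation}\label{nuc}
\|M\|_*\le\|\Pi M\|_*+\delta,\qquad M\in\mathcal K .
\end{equation}

Assume \eqref{nuc}, and let $V:\R^p\to W$ be an isometry onto a given subspace $W$. Let $K$ range over the $d\times p$ matrices of operator norm at most $1$. By the minimax theorem,
\[
\min_K\max_{M\in\mathcal K}\big(\langle V,M\rangle-\langle K,\Pi M\rangle\big)
=\max_{M\in\mathcal K}\big(\langle V,M\rangle-\|\Pi M\|_*\big)\le\delta .
\]
So some $K$ satisfies $\|V^*\tau-K^T\Pi\tau\|\le\delta$ for all $\tau\in T$. Let $B=KV^*:W\to\R^d$, and define
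\[
Lw=\big(Bw,\ (I-B^*B)^{1/2}w\big).
\]
This is an isometry, and it satisfies \eqref{L}.
\end{proof}

For one test point $z$ with nearest training point $a_z$, we could now use $\Pi a_z+L(z-a_z)$. This formula can fail for two close test points that have different nearest training points. We avoid the difficulty by averaging.

\begin{lemma}\label{average}
Let $\Z$ be finite, choose $a_z\in\X$ for each $z\in\Z$, and put $\X_0=\{a_z:z\in\Z\}$. Let $f$ be a $1$-Lipschitz mapping of $\X_0$ into a Hilbert space. Then there are probability measures $\mu_z$ on $\X_0$ such that, for all $z,z'\in\Z$,
\begin{equation}\label{mu}
\Big\|\int f\,d\mu_z-\int f\,d\mu_{z'}\Big\|^2\le3\|z-z'\|^2,\qquad
\int\|b-a_z\|^2d\mu_z(b)\le3\|z-a_z\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The constraints are convex on a compact convex set. By the minimax theorem and continuity, it suffices to satisfy each linear combination of them with positive coefficients. Use these coefficients as weights $c$ on the edges $zz'$ and $za_z$ of a test graph on $\X_0\cup\Z$. Give the other edges weight zero, and take $\mu_z$ from Proposition~\ref{network}.

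The weighted sum of the left sides of the first kind is at most $Q_c(f)$. Since $C_c\ge0$, this is at most $Q_c(\mathrm{id})$. Next, $C_c(a,b)=\sum_{z:a_z=a}c_{az}\mu_z(b)$, so the weighted sum of the left sides of the second kind equals $2Q_c(\mathrm{id})$. The total is at most $3E_c(\mathrm{id})$, which is the weighted sum of the right sides.
\end{proof}

We can now prove our second main result.

\begin{theorem}\label{gauss}
There is an absolute constant $C_2$ with the following property. Let $q\ge1$ and
\[
d\ge C_2\,\varepsilon^{-2}(\log N+q).
\]
With probability at least $1-1/N$, the Gaussian embedding $\Psi:\X\to\R^d$ has, simultaneously for all sets $\Z$ of $q$ points of the feature space, an extension $F:\X\cup\Z\to\R^{d+q}$ with error at most $\varepsilon$ on $\X\cup\Z$.
\end{theorem}

\begin{proof}
Assume the event of Lemma~\ref{subspace} with $p=2q$ and $\delta=\varepsilon/35$. Given $\Z$, let $a_z$ be a training point nearest to $z$. Choose a $2q$-dimensional subspace $W$ containing $\Z$ and $\X_0$, and let $L$ satisfy \eqref{L}.

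Put $\theta(a)=\Pi a-La$ for $a\in\X_0$. For $a,b\in\X_0$ and $\tau\in T$, the inequalities \eqref{jl} and \eqref{L} give
\begin{equation}\label{theta}
\begin{aligned}
\|\theta(a)-\theta(b)\|^2&\le3\delta\|a-b\|^2,\\
\|L^*(\theta(a)-\theta(b))\|&\le\delta\|a-b\|,\\
|\langle\theta(a)-\theta(b),\Pi\tau\rangle|&\le2\delta\|a-b\|.
\end{aligned}
\end{equation}
Hence the mapping
\begin{equation}\label{f}
f=\Big(\frac{\theta}{\sqrt{6\delta}},\ \frac{L^*\theta}{\sqrt2\,\delta}\Big)
\end{equation}
is $1$-Lipschitz on $\X_0$. Take the measures of Lemma~\ref{average}, and define
\begin{equation}\label{F}
\theta_z=\int\theta\,d\mu_z,\qquad F(z)=Lz+\theta_z .
\end{equation}

On training pairs, the error is at most $\delta$ by \eqref{jl}.

For two test points, the first inequality in \eqref{mu} gives
\[
\big|\,\|F(z)-F(z')\|^2-\|z-z'\|^2\big|
\le2\|z-z'\|\,\|L^*(\theta_z-\theta_{z'})\|+\|\theta_z-\theta_{z'}\|^2
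\le(2\sqrt6+18)\delta\|z-z'\|^2 .
\]

Finally, let $z\in\Z$ and $b\in\X$. Write $a=a_z$, $s=\|z-a\|$, and
\[
v=F(z)-\Pi a=L(z-a)+\big(\theta_z-\theta(a)\big).
\]
Average \eqref{theta} with respect to $\mu_z$ and use the second inequality in \eqref{mu}. This gives
\[
\|\theta_z-\theta(a)\|^2\le9\delta s^2,\qquad
\|L^*(\theta_z-\theta(a))\|\le\sqrt3\,\delta s,\qquad
|\langle\theta_z-\theta(a),\Pi\tau\rangle|\le2\sqrt3\,\delta s .
\]
Together with \eqref{L}, these imply
\[
\big|\,\|v\|^2-s^2\big|\le13\delta s^2,\qquad
|\langle v,\Pi(a-b)\rangle-\langle z-a,a-b\rangle|\le\tfrac92\delta s\|a-b\| .
\]
We have $F(z)-\Pi b=v+\Pi(a-b)$. The choice of $a$ gives $s\le\|z-b\|$ and $\|a-b\|\le2\|z-b\|$. Hence the error on the pair $z,b$ is at most $(13+18+4)\delta=\varepsilon$.

The additional components of the $q$ vectors $F(z)$ span at most $q$ dimensions. The theorem is proved.
\end{proof}

Larsen and Nelson \cite{LN} proved that, for $\varepsilon>N^{-0.4999}$, some sets of $N$ points require at least $c\varepsilon^{-2}\log N$ coordinates for any embedding with error $\varepsilon$, where $c>0$ is absolute. This gives the following.

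\begin{corollary}
Let $\varepsilon>N^{-0.4999}$ and $q=O(\log N)$. In the worst case, the number of coordinates needed to embed $N$ training points and then extend the embedding to any $q$ test points, with error $\varepsilon$, has the order $\varepsilon^{-2}\log N$. This is also the order needed when retraining is allowed.
\end{corollary}

We do not know the optimal dimension when $q$ is much larger than $\log N$, or whether Theorem~\ref{gauss} holds for points that arrive singly. The construction in its proof requires two convex programs of polynomial size. It is summarized in Algorithm 1.

\begin{algorithm}[!ht]
\caption{Batch Out-of-Sample Extension of a Gaussian Embedding}
\begin{algorithmic}[1]
\Require Kernel $k$; training set $\X$ of size $N$; batch size $q$; accuracy $\varepsilon$. The test set $\Z$ is used only in Part II.
\Ensure With probability at least $1-1/N$ in Part I, an extension with error at most $\varepsilon$ on $\X\cup\Z$.
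\State Part I. Embed the training set.
\State Compute the training features. Draw $\Pi$ with $\lceil C_2\varepsilon^{-2}(\log N+q)\rceil$ rows, and output $\Psi(a)=\Pi a$.
\State Part II. Extend to the test set.
\State Compute the test features and their nearest training points $a_z$. Choose a $2q$-dimensional subspace $W$ containing all of them.
\State With $\delta=\varepsilon/35$, find a contraction $B:W\to\R^d$ such that $\|B^*\Pi\tau-P_W\tau\|\le\delta$ for all $\tau\in T$, where $P_W$ is the orthogonal projection onto $W$. Set $L=(B,(I-B^*B)^{1/2})$.
\State Find measures $\mu_z$ satisfying \eqref{mu} for the mapping \eqref{f}.
\State Output the vectors \eqref{F}, with their additional components written in an orthonormal basis of their span.
\end{algorithmic}
\end{algorithm}

\begin{thebibliography}{99}
\bibitem{Ball} K. Ball, Markov chains, Riesz transforms and Lipschitz maps, \emph{Geom. Funct. Anal.} 2 (1992), 137--172.
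\bibitem{Bengio} Y. Bengio, J.-F. Paiement, P. Vincent, O. Delalleau, N. Le Roux and M. Ouimet, Out-of-sample extensions for LLE, Isomap, MDS, eigenmaps, and spectral clustering, \emph{Adv. Neural Inf. Process. Syst.} 16 (2004).
\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, \emph{J. Funct. Anal.} 22 (1976), 366--389.
\bibitem{CL} R. R. Coifman and S. Lafon, Geometric harmonics: a novel tool for multiscale out-of-sample extension of empirical functions, \emph{Appl. Comput. Harmon. Anal.} 21 (2006), 31--52.
\bibitem{DB} F. D\"orfler and F. Bullo, Kron reduction of graphs with applications to electrical networks, \emph{IEEE Trans. Circuits Syst. I} 60 (2013), 150--163.
\bibitem{EFN} M. Elkin, A. Filtser and O. Neiman, Terminal embeddings, \emph{Theoret. Comput. Sci.} 697 (2017), 1--36.
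\bibitem{JL} W. B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, \emph{Contemp. Math.} 26 (1984), 189--206.
\bibitem{Kirszbraun} M. D. Kirszbraun, \"Uber die zusammenziehende und Lipschitzsche Transformationen, \emph{Fund. Math.} 22 (1934), 77--108.
\bibitem{LN} K. G. Larsen and J. Nelson, Optimality of the Johnson--Lindenstrauss lemma, \emph{Proc. FOCS} (2017).
\bibitem{LLR} N. Linial, E. London and Y. Rabinovich, The geometry of graphs and some of its algorithmic applications, \emph{Combinatorica} 15 (1995), 215--245.
\bibitem{MMMR} S. Mahabadi, K. Makarychev, Y. Makarychev and I. Razenshteyn, Nonlinear dimension reduction via outer bi-Lipschitz extensions, \emph{Proc. STOC} (2018); arXiv:1811.03591.
\bibitem{MOVW} J. S. Maybee, D. D. Olesky, P. van den Driessche and G. Wiener, Matrices, digraphs, and determinants, \emph{SIAM J. Matrix Anal. Appl.} 10 (1989), 500--519.
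\bibitem{NN} S. Narayanan and J. Nelson, Optimal terminal dimensionality reduction in Euclidean space, \emph{Proc. STOC} (2019).
\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{Schechtman} G. Schechtman, Two observations regarding embedding subsets of Euclidean spaces in normed spaces, \emph{Adv. Math.} 200 (2006), 125--135.
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{Wang} J. Wang, Mathematical analysis on out-of-sample extensions, arXiv preprint, April 2018.
\end{thebibliography}

\end{document}
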